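# SHORE: Exact Preference Distribution Matching on Pareto Fronts and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference distribution matching asks for Pareto solutions that follow a prescribed density on the Pareto front (PF). The recent SURFACE method needs a smooth front and has an error floor of $\mathcal O(N^{-2/(M-1)})$ with $N$ weights and $M$ objectives. Reducing its dependence on $M$ was left open. We remove the floor and the smoothness requirement, and we determine the dependence on $M$.

Our algorithm SHORE (***SH**ifted-**O**rigin **RE**jection*) uses Tchebycheff solves and their multipliers. It returns independent Pareto solutions with exactly the prescribed law on any front of positive area, including nonconvex, nonsmooth and disconnected fronts. For uniform coverage in the setting of SURFACE, its cost per solution tends to $\sqrt M$ solves, and no exact method of the same generality does better. With weight margin $\delta$ and $L=\log\frac1{M\delta}$, the optimal number of solves for $N$ solutions is

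$$\left(\Theta\!\left(\frac{L}{\log\left(1+L\,N^{-1/(M-2)}\right)}\right)\right)^{M-2}\qquad(M\ge3).$$

The lower bound holds for every scalarization and on smooth convex problems. Exponential cost persists when all trade-off rates lie in $[1/2,2]$, and sampling the PF of an explicit linear program is NP-hard. For convex problems, we show that anchoring the rays at a reservation point instead of a utopian point makes the cost polynomial in $M$, provided the rays end on the PF.

## 1 Introduction

Many learning and design tasks must balance several criteria. They lead to the multi-objective optimization (MOO) problem

$$\min_{x\in\mathcal X}\ f(x)=(f_1(x),\dots,f_M(x)).\tag{1}$$

The objective vectors that no feasible point dominates form the PF $\mathcal F$. A decision maker can inspect only finitely many of them, so a method must decide where to put its solutions.

Jiang, Sattigeri and Chen (2026) express this choice as a preference density $\vartheta$ with respect to surface area on $\mathcal F$. Their method, SURFACE, interpolates the map from scalarization weights to the PF and moves the weights to compensate for its area distortion. Their guarantee assumes a $C^{2,1}$ chart. It requires $N=\Omega(\kappa^{3(M-1)/2})$ weights, where the distortion ratio $\kappa$ can itself be exponential in $M$, and it stops at an error of order $N^{-2/(M-1)}$. They leave open how to mitigate the growth in $M$. We therefore ask:

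> *(Q1) Can the preference distribution be matched exactly, with no regularity of the PF?*
>
> *(Q2) How many scalarized solves does matching require as the number of objectives grows?*

The distortion $\kappa$ comes from rotating a ray about a fixed reference point. If we translate the ray instead, the area factor is the Euclidean norm of a probability vector, so it lies in $[1/\sqrt M,1]$ for every problem. It remains to find out which translations reach the requested part of the PF. This set is determined by solves on the boundary of the weight domain, which has dimension $M-2$. We prove that the cost of exploring this boundary is unavoidable.

Our contributions are as follows.

**C1)** Section 2 gives a chart with area distortion at most $\sqrt M$ for every MOO problem and identifies its domain.

**C2)** Sections 3 and 4.1 present SHORE and prove that it samples the preference distribution exactly. This answers (Q1).

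**C3)** Section 4.2 answers (Q2). The cost of SHORE is optimal for all $M\ge3$, $N$ and $\delta$, up to an absolute constant in the base of the exponential. Its limiting cost per solution is exactly optimal. In particular, no rule for placing weights removes the exponential dependence on $M$ under the assumptions of SURFACE.

**C4)** Section 4.3 gives polynomial algorithms for convex problems with a reservation point and for concave fronts.

**Related work.** SURF (Jiang, Huang and Chen, 2026) treats two objectives, and SURFACE is the closest work for general $M$. Other methods spread solutions by packing (Zhang et al., 2024) or by repulsion (Athanasiades and Duncan, 2026), without guaranteeing a target law. Translating the reference point is classical (Pascoletti and Serafini, 1984; Das and Dennis, 1998), and Eichfelder (2009) uses the multipliers of such solves to control local spacing. We know of no earlier exact sampler for general fronts, or of a lower bound for this sampling task. Appendix A credits the techniques we use.

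**Notation.** We write $|y|=\mathbf 1^\top y$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal H$ for $(M-1)$-dimensional Hausdorff measure. Vector inequalities are coordinatewise and logarithms are natural. The probability simplex is $\Delta$, with relative boundary $\partial\Delta$. For a margin $0<\delta<1/M$, the weight domain is $\Delta^\delta=\{w\in\Delta:w\ge\delta\mathbf 1\}$. Throughout,

$$k=M-2,\qquad d=M-1,\qquad L=\log\frac1{M\delta},\qquad \gamma=\frac{\delta}{1-M\delta}.$$

## 2 Pareto-Front Geometry from Shifted Scalarization

Place the utopian reference point at the origin. The weights in $\Delta^\delta$ span the cone $\mathcal C=\{y:y\ge\delta|y|\mathbf 1\}$. As in SURFACE, the target is the part of the PF inside this cone.

**Assumption 1 (Attainable set and preference).** The set $f(\mathcal X)$ is a compact subset of $(0,\infty)^M$. The preference $\vartheta:\mathbb R^M\to[0,1]$ is Borel, and $Z:=\int_{\mathcal F\cap\mathcal C}\vartheta\,d\mathcal H>0$.

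By compactness, $\mathcal C$ contains the whole PF once $\delta$ is small enough. Let $\mathcal U=f(\mathcal X)+\mathbb R^M_+$ be the dominated region, and let $S=\partial\mathcal U\cap\mathcal C$. The *target law* and the *preferred fraction* are

$$\pi(dy)=\frac{\vartheta(y)\,\mathbf 1\{y\in\mathcal F\cap\mathcal C\}}{Z}\,\mathcal H(dy),\qquad p=\frac{Z}{\mathcal H(S)}\in(0,1].$$

The full-ray assumption of SURFACE implies $S\subseteq\mathcal F$. In that case $p\ge\inf_S\vartheta$, and $p=1$ for uniform coverage. Gaps in the PF affect our bounds only through $p$.

We use two Tchebycheff scalarizations (TS). One varies the weights and the other varies the reference point:

$$s(w)=\min_{x\in\mathcal X}\max_m\frac{f_m(x)}{w_m}\quad(w>0),\qquad t(u)=\min_{x\in\mathcal X}\max_m\,\bigl(f_m(x)-u_m\bigr).\tag{2}$$

Subtracting a multiple of $\mathbf 1$ makes $u$ utopian without changing the minimizers, so one TS solver handles both problems.

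A *solve* returns the optimal value and a Pareto-optimal minimizer. A solve of $t(u)$ also returns the multiplier $\lambda(u)=-\nabla t(u)$ whenever this gradient exists. For convex problems, and for smooth problems with linearly independent active constraint gradients, $\lambda(u)$ is the vector of Lagrange multipliers of the constraints $f_m(x)-u_m\le t$ (Bonnans and Shapiro, 2000).

Let $B=\{u:\min_m u_m=0\}$ be the boundary of the nonnegative orthant. It consists of $M$ facets, and $\mathcal H$ is Lebesgue measure on each.

**Lemma 1 (Universal chart).** *The map $\Phi(u)=u+t(u)\mathbf 1$ is a Lipschitz bijection from $B$ onto $\partial\mathcal U$. For almost every $u\in B$, the multiplier exists and lies in $\Delta$. For every Borel set $K\subseteq B$,*

$$\mathcal H(\Phi(K))=\int_K\|\lambda(u)\|\,\mathcal H(du),\qquad \frac1{\sqrt M}\le\|\lambda(u)\|\le1.\tag{3}$$

*Moreover, $\Phi(u)\in\mathcal F$ if and only if the returned minimizer satisfies $f(x)=\Phi(u)$. The same statements hold with $-B$ in place of $B$.*

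Thus one solve tests Pareto optimality and gives the exact area factor. We call $\Omega=\Phi^{-1}(S)\subseteq B$ the *shadow* of $S$.

**Lemma 2 (Boundary solves determine the shadow).** *Let $R(v)=s(v+\gamma\mathbf 1)$ for $v\in\partial\Delta$. Then*

$$\Omega=\{u\in B:t(u)\ge\gamma|u|\}=\{\rho v:\ v\in\partial\Delta,\ 0\le\rho\le R(v)\}.$$

After normalization, the weights $v+\gamma\mathbf 1$ are exactly the boundary points of $\Delta^\delta$. Appendix B proves both lemmas.

## 3 The SHORE Algorithm

SHORE encloses the shadow in a known set and then runs rejection sampling on that set.

Fix a resolution $h>0$. Divide each facet $\{v\in\Delta:v_i=0\}$ into cells on which all the integers $\lfloor h^{-1}\log(1+v_j/\gamma)\rfloor$, $j\ne i$, are constant. Choose a point $v_\tau$ in each nonempty cell $\tau$, and define

$$E=\bigcup_\tau\ \{\rho v:\ v\in\tau,\ 0\le\rho\le e^hR(v_\tau)\}.\tag{4}$$

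> **Algorithm 1: SHORE**
>
> **Input:** preference $\vartheta$, margin $\delta$, resolution $h$, number of solutions $N$.
>
> 1. Compute all values $R(v_\tau)$ in parallel and form $E$.
> 2. Repeat until $N$ solutions have been accepted:
>    - Draw $u$ uniformly from $E$ and solve $t(u)$, obtaining $x$ and $\lambda(u)$.
>    - If $t(u)\ge\gamma|u|$ and $f(x)=u+t(u)\mathbf 1$, accept $x$ with probability $\vartheta(f(x))\,\|\lambda(u)\|$.
>
> **Output:** the accepted solutions.

Up to a null set, $E$ is an explicit union of polytopes, so drawing from it needs no solves. The trials in Step 2 are independent and can run in parallel. For $M=2$, two solves give $\Omega$ exactly and we take $E=\Omega$.

**Lemma 3 (Envelope).** *For $M\ge3$, there are at most $(17+51L/h)^k$ cells, and $\Omega\subseteq E\subseteq e^{2h}\Omega$.*

Appendix C proves this lemma and the results of Section 4.1.

## 4 Complexity Analysis

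For $M\ge3$ and real $N\ge1$, the cost is governed by

$$\Lambda(N)=\frac{L}{\log\left(1+L\,N^{-1/k}\right)}.$$

### 4.1 Exact Matching

**Theorem 1 (Exactness and cost).** *Under Assumption 1, SHORE returns $N$ Pareto-optimal solutions whose objective vectors are independent with law exactly $\pi$. For $M\ge3$, its expected number of solves is at most*

$$(17+51L/h)^{k}+e^{2dh}\,\frac{\sqrt M\,N}{p}.\tag{5}$$

*A suitable $h$ makes (5) at most $(427\,\Lambda(N/p))^k$. With $h=N^{-1/M}$, it is $(1+o(1))\sqrt M\,N/p$ as $N\to\infty$. For $M=2$, the expected number of solves is at most $2+\sqrt2\,N/p$.*

The choice of $h$ affects only the cost. SURFACE measures its error by the imbalance of cell masses, and that quantity can also be made arbitrarily small. For $\tau\subseteq\Delta^\delta$, write $\pi(\tau)$ for the probability that $y/|y|\in\tau$.

**Corollary 1 (Equal-mass cells).** *Let $\epsilon,\eta\in(0,1)$. From $\mathcal O(N\epsilon^{-2}\log(2N/\eta))$ outputs of SHORE, axis-parallel cuts divide $\Delta^\delta$ into $N$ cells, each containing the direction of a returned solution, such that $\max_\tau|N\pi(\tau)-1|\le\epsilon$ with probability at least $1-\eta$.*

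The implied constant is absolute. By comparison, the SURFACE guarantee reaches accuracy $\epsilon$ with order $\epsilon^{-(M-1)/2}$ weights.

### 4.2 Lower Bounds

Our lower bounds allow a much stronger algorithm. A *query* does one of two things:

- It minimizes $\varphi\circ f$ over $\mathcal X$ for any lower semicontinuous $\varphi:\mathbb R^M\to(-\infty,\infty]$. This includes the solves of Section 2 with their multipliers, weighted sums, and all constrained scalarizations.
- It evaluates the problem at any chosen point.

In both cases the algorithm *sees* the resulting point, together with the values and all existing derivatives of the objective and constraint functions there. It may be adaptive and randomized. It must work for every admissible way of breaking ties, and its outputs must be points that it has seen.

Call a problem *regular convex* if $\vartheta\equiv1$, $f(x)=x$, and

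$$\mathcal X=\{x\in[b,1/b]^M:\ g(x)\ge1\}.\tag{6}$$

Here $g$ is $C^\infty$, concave and homogeneous of degree one on $(0,\infty)^M$, with $\nabla g>0$. The number $b>0$ is small enough that $\{g=1\}\cap\mathcal C$ lies in the interior of the box. Such problems have $p=1$ and satisfy Assumptions 1–3 of SURFACE (Appendix D.1). Their *trade-off rates* are the ratios $\partial_ig/\partial_jg$.

**Theorem 2 (Optimality of SHORE).** *Let $0<\delta<1/M$ and $N\ge1$.*

*(i) Let $M\ge3$. Suppose that on every regular convex problem, an algorithm's output is within total variation distance $1/2$ of $\pi^{\otimes N}$. Then on some such problem it makes at least $(\Lambda(N)/14000)^k$ queries in expectation.*

*(ii) Let $M\ge2$. Suppose that an algorithm's output has law exactly $\pi^{\otimes N}$ on every problem with $\vartheta\equiv1$ and $p=1$. Then it makes at least $\sqrt M\,N$ queries in expectation on the flat front $g(x)=|x|$.*

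For $p=1$, Theorems 1 and 2 give the optimal cost $(\Theta(\Lambda(N)))^{M-2}$ with absolute constants. For three objectives it is $\Theta(L/\log(1+L/N))$. For many objectives and $\delta=M^{-2}$, a single solution costs $(\Theta(\log M/\log\log M))^{M-2}$.

The hard instances in part (i) use a wide range of trade-offs. The next result shows that bounding this range does not remove the exponential cost, and that hardness persists when the problem is given explicitly.

**Theorem 3 (Hardness with bounded trade-offs).**

*(i) There is an absolute constant $c>0$ such that the following holds for all $M\ge2$ and $\delta\le1/(2M)$. Suppose an algorithm makes at most $Q$ queries in expectation on every regular convex problem with trade-off rates in $[1/2,2]$. Then for some such problem there is a cone $V$ with $\pi(V)\ge1-2e^{-cM}$ in which the algorithm sees a point with probability at most $2Qe^{-cM}$.*

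*(ii) Consider rational multi-objective linear programs whose PF has positive area and trade-off rates in $[1/2,2]$. Suppose a randomized polynomial-time algorithm outputs a vector that, under some coupling, lies within $\ell_1$ distance $1/M$ of a uniform point of the PF with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

Part (i) also applies to methods that estimate the target weight density, as SURFACE does. Indeed, $V$ is a cone, so drawing a weight from an estimate that is accurate in $L^1$ and solving once would reach $V$.

### 4.3 Polynomial Cost

A *reservation point* is a vector $r$ with $f(x)<r$ for some feasible $x$, such as a hypervolume reference point. Anchoring at $r$ means replacing $\mathcal C$ by $r-\mathcal C$ in the definitions of $S$, $\pi$ and $p$. Here we also allow $\delta=0$, which targets all Pareto points that are at least as good as $r$.

**Theorem 4 (Polynomial matching).** *Suppose Assumption 1 holds, a bound $p\ge p_0$ is known, and one of the following is true.*

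*(i) The set $\mathcal X$ and all $f_m$ are convex, and the cone is anchored at a reservation point.*

*(ii) The cone is anchored at the utopian point, and $\mathcal C\setminus\operatorname{int}\mathcal U$ is convex.*

*Then a Pareto solution whose objective vector is within total variation distance $\epsilon$ of $\pi$ can be generated with $\operatorname{poly}(M,1/p_0,1/\epsilon)$ expected solves and arithmetic operations.*

In case (i), suppose every ray from $r$ with direction in $-\Delta^\delta$ leaves $\mathcal U$ at a Pareto point. This mirrors the full-ray assumption and gives $p\ge\inf_S\vartheta$. The two anchors select different parts of the PF, so there is no conflict with Theorem 3. Case (ii) includes linear fronts and the spherical front of DTLZ2. Appendix D proves Theorems 2–4.

| Setting, with $p=1$ | Cost | Result |
|---|---|---|
| Any front, $N$ solutions | $(\Theta(\Lambda(N)))^{M-2}$ | Theorems 1, 2(i) |
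| Any front, per exact solution as $N\to\infty$ | $\sqrt M$ | Theorems 1, 2(ii) |
| Convex problem, bounded trade-offs, utopian anchor | $e^{\Omega(M)}$ | Theorem 3(i) |
| Convex problem with reservation anchor, or concave front | $\operatorname{poly}(M,1/\epsilon)$ | Theorem 4 |

## 5 Conclusion

A preference distribution can be matched exactly on any PF of positive area. For uniform coverage under the full-ray assumption, the worst-case cost is exponential in $M-2$, the dimension of the boundary of the weight domain. After that boundary has been explored, each solution costs about $\sqrt M$ solves. Convex problems admit a polynomial algorithm when the rays start at a reservation point and end on the PF.

These results have limits. The upper bounds assume exact global solves with multipliers, whereas SURFACE allows inexact solves and uses only objective values. We do not treat fronts of zero area or claim optimal dependence on $p$. The constants are not optimized, and we report no experiments.

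## Appendix A: Detailed Related Work

**Geometry.** Antichains are known to be Lipschitz graphs whose area is controlled by their projections (Engel et al., 2020). Lemma 1 expresses this fact through the output of a TS solve. Mueller-Gritschneder et al. (2009) compute the boundary of a PF before its interior. Lemma 2 turns that order of work into an exact description of the sampling domain.

**Sampling.** Rejection sampling with the area formula is standard on a known manifold (Diaconis et al., 2013). Geometric grids underlie approximate Pareto sets (Papadimitriou and Yannakakis, 2000) and envelopes for monotone distributions (Chewi et al., 2021). Corollary 1 uses the statistically equivalent blocks of Tukey (1947). Theorem 4 is a reduction to convex-body sampling. Narayanan and Niyogi (2008) sample the boundary of a convex body by a different route.

**Lower bounds.** Comparing bodies that give the same oracle answers is a standard method for volume problems (Elekes, 1986). Our hard instances are subsets of a base instance, which is why the bounds cover every scalarization. Boehmer and Wittmann (2025) prove hardness of selecting representatives from a given finite list, which is a different task from sampling.

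## Appendix B: Proofs for Pareto-Front Geometry

### B.1 Proof of Lemma 1

The point $u+c\mathbf 1$ lies in $\mathcal U$ exactly when $c\ge t(u)$, and in its interior exactly when $c>t(u)$. Hence every line parallel to $\mathbf 1$ meets $\partial\mathcal U$ once. It also meets each of $B$ and $-B$ once, so $\Phi$ is a bijection.

The function $t$ is nonincreasing and $1$-Lipschitz in the maximum norm, and $t(u+c\mathbf 1)=t(u)-c$. By Rademacher's theorem it is differentiable outside a null set. That set is invariant under translation along $\mathbf 1$, so by Fubini's theorem it meets each facet in a null set. Monotonicity gives $\lambda\ge0$, and the translation identity gives $|\lambda|=1$.

On the facet $u_i=0$, the columns of $D\Phi$ are $e_j-\lambda_j\mathbf 1$ for $j\ne i$. They are orthogonal to $\lambda$. Appending the column $\mathbf 1$ gives a matrix of determinant $\pm1$. The component of $\mathbf 1$ along $\lambda$ has length $1/\|\lambda\|$, so the original columns span volume $\|\lambda\|$. The area formula for injective Lipschitz maps gives (3).

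Finally, the returned minimizer satisfies $f(x)\le\Phi(u)$. If $\Phi(u)\in\mathcal F$, equality must hold. Conversely, equality gives $\Phi(u)\in\mathcal F$ because $x$ is Pareto optimal. ∎

### B.2 Proof of Lemma 2

For $u\in B$, the smallest coordinate of $\Phi(u)$ is $t(u)$, and $|\Phi(u)|=|u|+Mt(u)$. So $\Phi(u)\in\mathcal C$ exactly when $t(u)\ge\gamma|u|$.

For $u=\rho v$, this condition reads $t(\rho(v+\gamma\mathbf 1))\ge0$. It says that no feasible $x$ satisfies $f(x)<\rho(v+\gamma\mathbf 1)$, which is equivalent to $\rho\le s(v+\gamma\mathbf 1)$. ∎

## Appendix C: Details for the SHORE Algorithm

We repeatedly use the following bounds for $M\ge3$:

$$M\le3k,\qquad M\le3^k,\qquad d\le2^k,\qquad Md\le6^k,\qquad k!\ge(k/e)^k.$$

For $v\in\Delta$, Jensen's inequality gives

$$\sum_j\log(1+v_j/\gamma)\le M\log\left(1+\frac1{M\gamma}\right)=ML.\tag{7}$$

### C.1 Proof of Lemma 3

If $v$ and $v'$ share a cell, then $v+\gamma\mathbf 1\le e^h(v'+\gamma\mathbf 1)$. The function $s$ is nonincreasing and homogeneous of degree $-1$, so $R(v')\le e^hR(v)$. Hence $R(v)\le e^hR(v_\tau)\le e^{2h}R(v)$ for $v\in\tau$. Lemma 2 now gives both inclusions.

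To count cells, fix a facet. Each cell has an index vector of $d$ nonnegative integers, whose sum is at most $ML/h$ by (7). The indices of two nonempty cells cannot differ by a nonzero multiple of $\mathbf 1$. Otherwise a point of one cell would exceed a point of the other in all $d$ coordinates, although both sum to one.

Subtracting the smallest entry from every entry is therefore injective on the indices. The result has a zero entry, and its other $k$ entries sum to at most $ML/h$. Summing over the facets, the number of cells is at most

$$Md\binom{\lfloor ML/h\rfloor+k}{k}\le\bigl(6e(1+3L/h)\bigr)^k\le(17+51L/h)^k.\qquad∎$$

### C.2 Proof of Theorem 1

By Lemmas 1–3, a trial is accepted with objective vector in a Borel set $K$ with probability

$$\frac1{\mathcal H(E)}\int_\Omega\mathbf 1\{\Phi(u)\in K\cap\mathcal F\}\,\vartheta(\Phi(u))\,\|\lambda(u)\|\,\mathcal H(du)=\frac{Z\,\pi(K)}{\mathcal H(E)}.$$

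The trials are independent, so the accepted vectors are independent with law $\pi$. Each takes $\mathcal H(E)/Z$ trials on average. We have $\mathcal H(E)\le e^{2dh}\mathcal H(\Omega)$ and $Z=p\,\mathcal H(S)\ge p\,\mathcal H(\Omega)/\sqrt M$. This proves (5). Taking $E=\Omega$ gives the bound for $M=2$.

Now put $n=(N/p)^{1/k}$, $\xi=L/n$, $\Lambda=\Lambda(N/p)$ and $h=\frac18\log(1+\xi)$. Then $L/h=8\Lambda$ and $\Lambda\ge n\ge1$, so the first term of (5) is at most $(425\Lambda)^k$. Since $d\le2k$, the second term is at most $(2n\sqrt{1+\xi})^k$. The inequality $\log(1+\xi)\le\xi/\sqrt{1+\xi}$ bounds this by $(2\Lambda)^k$. The sum is at most $(427\Lambda)^k$.

For $h=N^{-1/M}$, the first term is $\mathcal O(N^{k/M})=o(N)$, and $e^{2dh}\to1$. ∎

### C.3 Proof of Corollary 1

Draw $Nm-1$ outputs, where $m\ge2$, and consider their directions $y/|y|$. Each coordinate of a direction has a continuous distribution, because $S$ is the image of $\Delta^\delta$ under the Lipschitz map $w\mapsto s(w)w$.

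Split recursively. If a cell contains $jm-1$ samples with $j\ge2$, take the next coordinate in cyclic order and cut at its $j'm$-th smallest value, where $j'=\lfloor j/2\rfloor$. Discard the sample on the cut. The two parts contain $j'm-1$ and $(j-j')m-1$ samples.

Given the earlier cuts, the samples in a cell are independent draws from the restricted law. The lower part therefore receives an independent $\mathrm{Beta}(j'm,(j-j')m)$ fraction of the mass. The product of independent $\mathrm{Beta}(a+b,c)$ and $\mathrm{Beta}(a,b)$ variables is $\mathrm{Beta}(a,b+c)$. By induction, each final cell has mass $\mathrm{Beta}(m,(N-1)m)$.

This is the law of the $m$-th smallest of $Nm-1$ uniform variables. For $m\ge C\epsilon^{-2}\log(2N/\eta)$ with $C$ an absolute constant, Chernoff's bound places it in $[(1-\epsilon)/N,(1+\epsilon)/N]$ except with probability $\eta/N$. A union bound completes the proof. ∎

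## Appendix D: Proofs for the Complexity Analysis

### D.1 Common Tools

**Regular convex problems.** Consider (6) and $w\in\Delta^\delta$. A feasible $x\le sw$ satisfies $1\le g(x)\le s\,g(w)$. By strict monotonicity, the unique TS solution is $x=w/g(w)$. Hence $S=\{g=1\}\cap\mathcal C\subseteq\mathcal F$. For $u\in B\setminus\{0\}$, Lemma 2 gives

$$u\in\Omega\iff g(u+\gamma|u|\mathbf 1)\le1.\tag{8}$$

In the variables $(x,s)$, the active constraints have gradients $(e_m,-w_m)$ and $(-\nabla g,0)$. These are linearly independent because $w^\top\nabla g>0$. Their multipliers $\partial_mg/g(w)$ and $1/g(w)$ are positive. The critical cone is thus $\{0\}$, and the second-order sufficient condition holds. Since the data are smooth and convex, Assumptions 1–3 of SURFACE are satisfied.

**An area identity.** Let $g$ be positive, locally Lipschitz and homogeneous of degree one, and let $K$ be a Borel cone. The coarea formula gives

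$$\int_K\|\nabla g\|\,e^{-g}\,dy=(M-1)!\ \mathcal H(\{g=1\}\cap K).\tag{9}$$

**A smooth cut.** Let $g_0$ be as in (6), let $\ell$ be linear with positive coefficients, and let $\epsilon>0$. Take a random variable $\zeta$ with a smooth density supported in $[1/(1+\epsilon),1]$, and set

$$g=\mathbb E_\zeta\min(g_0,\zeta\ell),\qquad V=\{y>0:\ \ell(y)\le(1+\epsilon)g_0(y)\}.\tag{10}$$

Then $g$ is concave and homogeneous, $g\le\min(g_0,\ell)$, and $g=g_0$ outside the cone $V$. Its gradient is

$$\nabla g=\Pr(\zeta>g_0/\ell)\,\nabla g_0+\mathbb E\bigl[\zeta\,\mathbf 1\{\zeta<g_0/\ell\}\bigr]\,\nabla\ell,\tag{11}$$

which is smooth and positive. So $g$ defines a regular convex problem. Below, $\ell$ ranges over a compact family, and one box serves for all of its members.

**Lemma 4 (Hidden modification).** *Let $f(x)=x$, let $\mathcal X_0$ be compact and convex, and let $\mathcal X\subseteq\mathcal X_0$ be a random compact feasible set. Suppose the constraint functions of the two problems agree near every point outside a random set $V$. Suppose also that each fixed point lies in $V$ with probability at most $\eta$. Then ties can be broken so that an algorithm making $Q$ expected queries on $\mathcal X_0$ sees a point of $V$ on $\mathcal X$ with probability at most $\eta Q$.*

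*Proof.* Fix the answers for $\mathcal X_0$. A minimizer for $\mathcal X_0$ that lies outside $V$ belongs to $\mathcal X$, so it is also a minimizer for $\mathcal X$. It remains Pareto optimal if it was so before, and the local data there are the same.

The multiplier also remains valid. We have $t\ge t_0$ with equality at the queried $u$, and $t_0$ is convex. If $t$ is differentiable at $u$, every subgradient of $t_0$ at $u$ therefore equals $\nabla t(u)$.

Answer each query on $\mathcal X$ as on $\mathcal X_0$ whenever that answer lies outside $V$. Run the algorithm on both problems with the same random bits. The runs coincide unless the run on $\mathcal X_0$ sees a point of $V$. That run is independent of $V$, so this event has probability at most $\eta Q$. ∎

### D.2 Proof of Theorem 2(i)

Put $n=N^{1/k}$ and $\Lambda=\Lambda(N)$. The outputs are distinct with probability at least $1/2$, so at least $N/2$ queries are needed in expectation. If $L<n$, then $\Lambda\le n/\log2$, and the claim follows. Assume from now on that $L\ge n\ge1$.

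**Step 1: a base front of small area.** Let

$$g_0(y)=\Bigl(\sum_{i=1}^M\prod_{j\ne i}y_j\Bigr)^{1/d}.$$

The $d$-th root of the $d$-th elementary symmetric polynomial is concave on the positive orthant (Marcus and Lopes, 1957). So $g_0$ defines a regular convex problem. Denote its surface and shadow by $S_0$ and $\Omega_0$.

By (8), the part of $\Omega_0$ in the facet $u_i=0$ has measure

$$\frac1d\int g_0(v+\gamma\mathbf 1)^{-d}\,dv\le\frac1d\int\prod_{j\ne i}(v_j+\gamma)^{-1}\,dv.$$

The integrals run over $\{v\in\Delta:v_i=0\}$, and $dv$ is Lebesgue measure in any $k$ of its $d$ coordinates.

Split the domain into $d$ parts according to the largest coordinate. That coordinate is at least $1/d$, so its factor is at most $d$. In the other $k$ coordinates, change variables to $\log(1+v_j/\gamma)$. By (7), the integral over each part is at most $d(ML)^k/k!$. Summing over parts and facets, and using (3), we get

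$$\mathcal H(S_0)\le\mathcal H(\Omega_0)\le Md\,\frac{(ML)^k}{k!}\le(49L)^k.\tag{12}$$

**Step 2: a random cut.** Draw $c_1,\dots,c_d$ independently and uniformly from $[0,L/2]$, and let $\bar c$ be their mean. Define

$$q_j=e^{c_j-\bar c}\ \ (j\le d),\qquad q_M=\min_{j\le d}q_j,\qquad A=\frac{3430L}{n},\qquad \ell(y)=\frac1{MA}\sum_{j=1}^M\frac{y_j}{q_j}.$$

Then $\prod_{j\le d}q_j=1$. Since $L\ge1$,

$$q_j/q_M\le e^{L/2}\le e^L-1=\frac1{M\gamma}.\tag{13}$$

Define $g$ and $V$ by (10) with $\epsilon=1$. Write $S$, $\Omega$, $\Phi$ and $\pi$ for the objects of this random problem. Note that $S\setminus V\subseteq S_0$.

**Step 3: the cut creates area.** Consider the box $K=\{u:u_M=0,\ Aq_j/4\le u_j\le Aq_j/2\text{ for }j\le d\}$, which has measure $(A/4)^d$. For $u\in K$, put $y=u+\gamma|u|\mathbf 1$. By (13),

$$MA\,\ell(y)\le\sum_{j\le d}u_j\Bigl(\frac1{q_j}+\frac{M\gamma}{q_M}\Bigr)\le2\sum_{j\le d}\frac{u_j}{q_j}\le dA.$$

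Hence $g(y)\le1$, and $u\in\Omega$ by (8). On the other hand, $g_0(y)^d\ge\prod_{j\le d}u_j\ge(A/4)^d>1$, so $u\notin\Omega_0$. It follows that $\Phi(K)\subseteq S\setminus S_0\subseteq V$. By (3) and (12),

$$\mathcal H(S\cap V)\ge\frac{(A/4)^d}{\sqrt M}\ge(A/7)^k\ge\frac{10}{N}\,\mathcal H(S\setminus V).$$

So $N$ independent draws from $\pi$ all miss $V$ with probability at most $(1+10/N)^{-N}\le1/11$. The algorithm must therefore see a point of $V$ with probability at least $10/11-1/2>0.4$.

**Step 4: the cut is hard to find.** Fix $y>0$. Since $V$ is a cone, we may assume $g_0(y)=1$. Put $x_j=y_j/q_j$. Because $\prod_{j\ne i}q_j=q_M/q_i\le1$,

$$1=\sum_i\prod_{j\ne i}y_j\le\sum_i\prod_{j\ne i}x_j.$$

Thus $\prod_{j\ne i}x_j\ge1/M$ for some $i$. If $y\in V$, then also $|x|\le2MA$, and Jensen's inequality gives

$$\sum_{j\ne i}\lvert\log x_j\rvert\le2\sum_j\log(1+x_j)-\sum_{j\ne i}\log x_j\le3M\log(1+2A)=:D.$$

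Hence for some $k$-element set $I\subseteq\{1,\dots,d\}$, the vector $(\log q_j)_{j\in I}$ lies in the $\ell_1$ ball of radius $D$ about $(\log y_j)_{j\in I}$. This ball has volume $(2D)^k/k!$.

Fix $I$ and condition on the one variable $c_j$ with $j\notin I$. The map $(c_j)_{j\in I}\mapsto(\log q_j)_{j\in I}$ is affine with determinant $1-k/d=1/d$. Its image therefore has density at most $d(2/L)^k$. There are $d$ choices of $I$, so

$$\Pr(y\in V)\le d^2\,\frac{(4D/L)^k}{k!}\le\Bigl(\frac{144e\log(1+2A)}{L}\Bigr)^k\le\Bigl(\frac{5600}{\Lambda}\Bigr)^k.$$

The last step uses $\log(1+6860\xi)\le14\log(1+\xi)$ for $\xi=L/n\ge1$.

By Lemma 4, the expected number of queries on the base problem is at least $0.4(\Lambda/5600)^k\ge(\Lambda/14000)^k$. ∎

### D.3 Proof of Theorem 2(ii)

We hide a finely folded patch in the flat front. Write the base constraint as $G_0(x):=(|x|-1)/M\ge0$, so that $S_0=\Delta^\delta$.

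Choose a closed $d$-dimensional ball of area $\mu\,\mathcal H(S_0)$ in the relative interior of $S_0$, with center uniform among the admissible positions. Let $V$ be the union of the lines parallel to $\mathbf 1$ through this ball. As $\mu\to0$, each point lies in $V$ with probability at most $(1+o(1))\mu$.

Fix $\epsilon\in(0,1)$ and a fine lattice $\Gamma$ in the hyperplane $\{|z|=1\}$. Define

$$G_1(x)=\max_{z\in\Gamma}\min_m(x_m-z_m),\qquad \chi(x)=\frac{\operatorname{dist}(x,\mathbb R^M\setminus V)}{2M},$$

$$G=\max\{(1-\epsilon)G_1+\epsilon G_0,\ G_0-\chi\}.$$

Since $G_1\le G_0$, we have $G\le G_0$, with equality outside $V$. Both terms in the maximum are strictly increasing in every coordinate, and $G(x+c\mathbf 1)=G(x)+c$. As $\Gamma$ is refined, $G_1\to G_0$ uniformly. For fine $\Gamma$, the constraint $G\ge0$ therefore defines a problem with $p=1$, with the same shadow as the base problem, and with $t=-G$ near that shadow.

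For fine enough $\Gamma$, the first term attains the maximum on at least a $1-\epsilon$ fraction of the ball. Almost everywhere $\nabla G_1$ is a coordinate vector, so $\|\lambda\|\ge1-\epsilon$ on that fraction. On the flat front, $\|\lambda\|=1/\sqrt M$. By (3), the area of the patch grows by a factor between $(1-\epsilon)^2\sqrt M$ and $\sqrt M$.

An exact sampler must therefore output a point of $V$ with probability at least $(1-o(1))(1-\epsilon)^2\sqrt M\,N\mu$. If it makes $Q$ expected queries on the flat front, Lemma 4 bounds this probability by $(1+o(1))\mu Q$. Let $\mu\to0$ and then $\epsilon\to0$. ∎

### D.4 Proof of Theorem 3(i)

**Step 1: the base front.** Let $\epsilon=1/288$. For $\nu\in(0,1]$, define

$$\psi(x)=-\frac1\nu\log\frac{e^{-\nu x}+e^{-2\nu x}}2,\qquad x\ge0.$$

Then $\psi(0)=0$, $1<\psi'\le3/2$ and $\psi''<0$. As $\nu\to0$, $\psi(x)\to3x/2$. By dominated convergence, we can fix an absolute constant $\nu$ with $\int_0^\infty e^{-\psi}\le\frac23e^\epsilon$. Set

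$$g_0(y)=\max_{\tau>0}\ \tau\Bigl(\sum_j\psi(y_j/\tau)-\epsilon M\Bigr).$$

The maximized expression is jointly concave and homogeneous in $(y,\tau)$, so $g_0$ is concave and homogeneous. Its derivative in $\tau$ is $\sum_j[\psi(x_j)-x_j\psi'(x_j)]-\epsilon M$, where $x=y/\tau$. The function $\psi(x)-x\psi'(x)$ has positive derivative for $x>0$ and increases from $0$ to $(\log2)/\nu>\epsilon$. So the maximizer is unique and nondegenerate. By the implicit function theorem, $g_0$ is smooth, with $\partial_jg_0=\psi'(x_j)\in(1,3/2]$.

**Step 2: a cut that is hard to find.** Let $a$ be uniform on $\{1,2\}^M$. Fix $y>0$, and put $x=y/\tau$ for the maximizing $\tau$. Since $\mathbb E e^{-\nu a^\top x}=e^{-\nu\sum_j\psi(x_j)}$, Markov's inequality gives

$$\Pr\bigl(a^\top y\le g_0(y)\bigr)=\Pr\Bigl(a^\top x\le\sum_j\psi(x_j)-\epsilon M\Bigr)\le e^{-\nu\epsilon M}.$$

Now condition $a$ on $|a|\le3M/2$, an event of probability at least $1/2$. Define $g$ and $V$ by (10) with $\ell(y)=(1+\epsilon)a^\top y$. Then $V=\{a^\top y\le g_0(y)\}$, so each point lies in $V$ with probability at most $2e^{-\nu\epsilon M}$. By (11), $\nabla g\ge\mathbf 1$, and the trade-off rates of both $g_0$ and $g$ lie in $[1/2,2]$.

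**Step 3: the cut carries almost all the area.** Let $\beta=1-M\delta\ge1/2$ and $Tv=\beta v+\delta|v|\mathbf 1$. The matrix $T$ is symmetric and doubly stochastic, and it maps $\mathbb R^M_+$ onto $\mathcal C$. Taking $\tau=1$ and using the concavity of $\psi$ gives $g_0(Tv)\ge\sum_j\psi(v_j)-\epsilon M$. By (9),

$$(M-1)!\,\mathcal H(S_0)\le\tfrac32\sqrt M\,\det T\,\bigl(\tfrac23\bigr)^Me^{2\epsilon M}.$$

Next, $(Ta)_j\le\frac32+\beta(a_j-\frac32)$, and at least half of the $a_j$ equal $1$. Therefore

$$\prod_j(Ta)_j\le\Bigl(\frac{9-\beta^2}4\Bigr)^{M/2}\le\bigl(\tfrac32\bigr)^M\bigl(\tfrac{35}{36}\bigr)^{M/2}\le\bigl(\tfrac32\bigr)^Me^{-4\epsilon M}.$$

Using $g\le\ell$ and $\|\nabla g\|\ge\sqrt M$ in (9), we obtain

$$(M-1)!\,\mathcal H(S)\ge\frac{\sqrt M\,\det T}{(1+\epsilon)^M\prod_j(Ta)_j}\ge\sqrt M\,\det T\,\bigl(\tfrac23\bigr)^Me^{3\epsilon M}.$$

Since $S\setminus V\subseteq S_0$, every choice of $a$ gives $\pi(V)\ge1-\frac32e^{-\epsilon M}$. Lemma 4 and averaging over $a$ prove the claim with $c=\nu\epsilon$. ∎

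### D.5 Proof of Theorem 3(ii)

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). An instance has $3q$ elements and $n$ triples, and we may assume that $n$ is large.

**The linear program.** Let $P\subseteq[0,1]^n$ be the polytope of fractional exact covers. If $P$ is empty, answer no. Every $\alpha\in P$ has $|\alpha|=q$.

Put $M=n^4$. Let $a(\alpha)\in[1,2]^M$ list each number $1+\alpha_j$ exactly $n^3$ times, and let $g(y)=\min_{\alpha\in P}a(\alpha)^\top y$. Consider minimizing the vector $y$ over $\{y\in[0,1]^M:g(y)\ge1\}$. By linear programming duality, this is a multi-objective linear program of polynomial size with auxiliary variables. Its PF is $\{y\ge0:g(y)=1\}$, and $\nabla g\in[1,2]^M$ almost everywhere.

**Bad covers.** Call $\alpha\in P$ *bad* if some coordinate lies in $[1/n,1-1/n]$. If $\alpha$ is not bad, rounding it to the nearest integer vector changes each covering equation by less than one, and so gives an exact cover.

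On $[0,1]$, the function $\log(1+x)-x\log2$ vanishes at both endpoints and has second derivative at most $-1/4$. It is therefore at least $x(1-x)/8$. Every bad $\alpha$ thus satisfies

$$\prod_j(1+\alpha_j)\ge2^qe^{1/(16n)}.\tag{14}$$

Let $K$ be the cone of all $y\ge0$ such that $a(\alpha)^\top y\le(1+4/M)g(y)$ for some bad $\alpha$. Round that $\alpha$ down to $\tilde\alpha\in M^{-1}\mathbb Z^n$. Then $e^{-g(y)}\le\exp\bigl(-a(\tilde\alpha)^\top y/(1+4/M)\bigr)$. By (14), the integral of this upper bound over $\mathbb R^M_+$ is at most

$$(1+4/M)^M(1+1/M)^M\prod_j(1+\alpha_j)^{-n^3}\le e^5\,2^{-qn^3}e^{-n^2/16}.$$

There are at most $(M+1)^n$ possible vectors $\tilde\alpha$.

**Decoding.** If an exact cover $\alpha^*$ exists, then $\int e^{-g}\ge\int e^{-a(\alpha^*)^\top y}\,dy=2^{-qn^3}$. By (9), a uniform point $y$ of the PF then lies in $K$ with probability at most $2e^5(M+1)^ne^{-n^2/16}=o(1)$.

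Given the output $\hat y$ of the sampler, compute a minimizer $\alpha\in P$ of $a(\alpha)^\top\hat y$. If $\|\hat y-y\|_1\le1/M$, then $a(\alpha)^\top y\le1+4/M$. If also $y\notin K$, then $\alpha$ is not bad. So with probability at least $1/2-o(1)$, rounding $\alpha$ produces an exact cover, which can be verified. This places Exact Cover by 3-Sets in RP. ∎

### D.6 Proof of Theorem 4

We use the following result (Dyer, Frieze and Kannan, 1991; Lovász and Vempala, 2006). Let a convex body in $\mathbb R^d$ be given by a membership oracle, with known inner and outer balls whose radii have ratio $\operatorname{poly}(d)$. Then $\operatorname{poly}(d,1/\epsilon')$ oracle calls and operations suffice to sample within total variation distance $\epsilon'$ of the uniform law. They also suffice to estimate the volume within a factor $1\pm\epsilon'$ with probability $1-\epsilon'$.

**The shadow is a union of $M$ convex bodies.** In case (i), translate so that $r=0$ and use the chart on $-B$. The largest coordinate of $\Phi(u)$ is $t(u)$, so the computation in Appendix B.2 gives

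$$\Omega=\{u\in-B:\ t(u)\le\gamma\,\mathbf 1^\top u\}.$$

The function $t$ is convex, so $\Omega$ meets each facet in a convex set. This set is compact, and it contains a relative neighborhood of $0$ because $t(0)<0$. Its extent along axis $j$ is the largest $\rho$ with $-\rho(e_j+\gamma\mathbf 1)\in\mathcal U$. One TS solve with reference $r$ finds this value. For $\delta=0$, that solve is the minimization of $f_j$ subject to $f\le r$.

In case (ii), Lemma 2 shows that each facet of $\Omega$ is the preimage of $\mathcal C\setminus\operatorname{int}\mathcal U$ under the linear map $u\mapsto u+\gamma|u|\mathbf 1$. It is therefore convex, and its extent along axis $j$ is $R(e_j)$.

In both cases one solve tests membership in $\Omega$. Since $t$ is nonincreasing, moving any coordinate toward zero preserves membership. After scaling by the $M$ extents and reflecting if necessary, each piece contains $\operatorname{conv}(0,e_1,\dots,e_d)$ and lies in $[0,1]^d$. This supplies the required balls.

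**Sampling.** For each trial, estimate the $M$ volumes, choose a piece in proportion to its estimate, and sample from it. With accuracy $\epsilon'/M$ in each call, the proposal is within $\mathcal O(\epsilon')$ of the uniform law on $\Omega$. Apply the Pareto test and the acceptance probability of Algorithm 1.

An exactly uniform proposal would be accepted with probability at least $p_0/\sqrt M$, and the accepted vector would have law $\pi$, as in Appendix C.2. Conditioning on acceptance therefore increases the total variation error to at most $\mathcal O(\epsilon'\sqrt M/p_0)$. Take $\epsilon'$ to be a small constant multiple of $\epsilon p_0/\sqrt M$. The error is then at most $\epsilon$, and the expected number of trials is $\mathcal O(\sqrt M/p_0)$. ∎
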